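# Exactly unbiased estimation of clustering coefficient in random-oracle streams: a threshold at average degree one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming estimators of the global clustering coefficient divide one estimate by another, which makes them biased. Known corrections remove the leading term of the bias. We ask how much memory it takes to remove all of it, when ideal random hash functions are free and the memory bound must hold in every run. Let the stream have $M$ edges, with node identifiers from a known set of size $N$. If $N<2M$, then $O(k\log N)$ additional bits turn any unbiased triangle counter into an exactly unbiased estimator of the clustering coefficient. For $5\le k\le N$, the relative second moment grows only by a factor $1+O(1/k)$. If $N\ge 2M$ and $M$ is known, then $\min\{M,N-2M\}$ further bits suffice, up to polylogarithmic factors and terms. Up to the same factors and terms, this much memory is necessary for polynomially bounded variance, even with a constant number of passes over a randomly ordered stream.

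## I. Introduction

The clustering coefficient $\mathcal C$ of a network is the fraction of its wedges that are closed. Networks too large to store are read as edge streams, and $\mathcal C$ is estimated from a small summary. The numbers of wedges and of closed wedges are easy to estimate without bias. Their ratio is biased, and averaging independent runs does not reduce this error.

Etemadi and Lu [1] computed the leading term of the bias for a simple edge sampler, NES, and corrected for it. In their experiments no visible bias remains, but the correction comes from a truncated Taylor series. This raises a question: *can the bias be made exactly zero on every graph, and at what cost in memory?*

We answer it for algorithms with a worst-case memory bound and free ideal hash functions. Suppose that the stream has $M$ edges on the identifiers $1,\dots,N$, where $N$ and $M$ are known. The answer is governed by

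$$\rho=\min\{M,\ \max(N-2M,\,0)\},$$

which vanishes exactly when the average degree over all identifiers is at least one.

Our first contribution is an estimator for $N\le 2M$. It adds $k\ge5$ real counters to NES. It is nonnegative and exactly unbiased for every graph and edge order, and its variance has an exactly unbiased estimator too (Theorem 1). All 49 networks in [1] meet the condition when their nodes are numbered consecutively.

The second contribution is a finite-memory version for all $N$ and $M$ (Theorem 2). Besides the triangle counter, it uses $O(k\log N)$ bits when $N<2M$, and $O((\rho+\log N)\log^2N)$ more otherwise.

The third contribution is a nearly matching lower bound. An unbiased algorithm with $s$ bits and $t$ passes has second moment at least $2^{\Omega(\rho)-O(ts)}$ on some graph, even in random order (Theorem 3). For worst-case orders, the threshold stays at $N\approx2M$ when every node that occurs has large constant degree (Theorem 4). Thus the cost of unbiasedness can jump from logarithmic to linear because of identifiers that never appear in the stream.

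## II. Background and related work

### A. Notations

Let $G$ be a simple graph on $\{1,\dots,N\}$ with $M$ edges and $T$ triangles. Its degrees $d_v$ may be zero. It has $\Lambda=\sum_v\binom{d_v}{2}$ wedges, of which $\Delta=3T$ are closed. We always assume $\Lambda\ge1$ and put $\mathcal C=\Delta/\Lambda$. The relative standard error (RSE) of an unbiased estimator is its standard deviation divided by its mean.

Put $r=N-2M$ and $z_v=d_v-1$. Since $d_v(d_v-1)=z_v^2+z_v$ and $\sum_vz_v=-r$, we have

$$2\Lambda=\|z\|^2-r. \tag{1}$$

We write $z|_S$ for $z$ with its entries outside $S$ set to zero.

An *$s$-bit algorithm* knows $N$ and $M$ and has a free read-only tape of random reals. This is the random-oracle model. Between edges, the algorithm is always in one of $2^s$ states. Its next state is a function of the tape, the current state, the current edge and the number of edges read. Its output is a function of the tape and the final state. Running time is unrestricted. If there are several passes, all use the same order.

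### B. Related work

Wedge sampling [5] is unbiased, but it needs access to the graph or several passes. The one-pass methods of [1], [3], [4] use ratios of estimates, and [1], [2] correct the leading bias term. Unbiased triangle counters with fixed memory are known [6]. Dividing one by the exact value of $\Lambda$ removes the bias, at the price of storing every degree. We know of no earlier method that avoids this price in one pass with a worst-case memory bound and useful variance.

In simulation, reciprocals are estimated without bias by truncating a series at random [7], which uses an unbounded number of samples. Jayaram, Woodruff and Zhou [8] showed that exactness can cost linear memory in a different problem, sampling from turnstile streams.

We use several known tools. Linear sketches of the Euclidean norm are due to [9], [10], and Pettie and Wang [11] develop random-oracle sketches with exactly known laws. Rounding with an exactly Gaussian error is due to Wilson [12]; see also [13]. Subsampling followed by sparse recovery is standard [14]. Our lower bound follows the Fourier and factorization-norm methods of [15], [16], with the random partitions of [17].

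### C. The Algorithm

Algorithm 1 keeps the numerator of NES and replaces its denominator. The tape supplies independent standard Gaussian vectors $\gamma_1,\dots,\gamma_N,W\in\mathbb R^k$. We write $\Gamma u=\sum_vu_v\gamma_v$.

> **Algorithm 1** (for $N\le2M$, with $0<p\le1$ and $k\ge5$)
>
> 1. Start with an empty subgraph $g$, $\Delta_g=0$ and $X=0\in\mathbb R^k$.
> 2. For each arriving edge $e=\{v,v'\}$:
>    - add to $\Delta_g$ the number of wedges of $g$ that $e$ closes;
>    - insert $e$ into $g$ with probability $p$;
>    - add $\gamma_v+\gamma_{v'}$ to $X$.
> 3. Set $Z=X-\sum_v\gamma_v+\sqrt{2M-N}\,W$ and $R=2(k-2)/\|Z\|^2$.
> 4. Return $\widehat{\mathcal C}^*=3\Delta_gR/p^2$.

## III. The unbiased estimator and its variance

We have $Z=\Gamma z+\sqrt{-r}\,W$. By (1), $Z$ has exactly the law $\mathcal N(0,2\Lambda I_k)$. The first two inverse moments of a $\chi^2_k$ variable are $1/(k-2)$ and $1/((k-2)(k-4))$. Hence

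$$\mathbb E(R)=\frac1\Lambda,\qquad \mathbb E(R^2)=\frac{\kappa}{\Lambda^2},\qquad\text{where }\kappa=\frac{k-2}{k-4}. \tag{2}$$

Fix an edge order $\pi$. A triangle is counted in $\Delta_g$ exactly when its first two edges are sampled. Call two triangles *linked* if some edge is among the first two of both, and let $\Phi_\pi$ be the number of linked pairs. Both triangles of a linked pair are counted with probability $p^3$. The triangles of any other pair are counted independently. Therefore

$$\mathbb E(\Delta_g)=p^2T,\qquad var(\Delta_g)=(p^2-p^4)T+2(p^3-p^4)\Phi_\pi. \tag{3}$$

Since $R$ and $\Delta_g$ are independent, (2) and (3) give the mean and variance of $\widehat{\mathcal C}^*$.

To estimate this variance, let $c_e$ be the number of counted triangles that have the sampled edge $e$ among their first two edges. Then $\Phi_g=\sum_{e\in g}\binom{c_e}{2}$ has mean $p^3\Phi_\pi$. So

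$$\hat v=(1-p^2)\Delta_g+2(1-p)\Phi_g$$

is unbiased for $var(\Delta_g)$, and $9p^{-4}(\Delta_g^2-\hat v)R^2/\kappa$ is unbiased for $\mathcal C^2$. Subtracting the latter from $(\widehat{\mathcal C}^*)^2$ completes the proof of the following theorem.

**Theorem 1.** *Let $N\le2M$ and $k\ge5$. For every graph and order, Algorithm 1 with real counters satisfies $\mathbb E(\widehat{\mathcal C}^*)=\mathcal C$. If $T\ge1$, then*

$$RSE(\widehat{\mathcal C}^*)^2=\frac2{k-4}+\kappa\left[\frac{1-p^2}{p^2T}+\frac{2(1-p)\Phi_\pi}{pT^2}\right].$$

*A nonnegative unbiased estimator of $var(\widehat{\mathcal C}^*)$ is*

$$\frac{9R^2}{p^4}\cdot\frac{2\Delta_g^2+(k-4)\hat v}{k-2}.$$

For example, with $k=2004$, an RSE of $0.2$ for the triangle count becomes an RSE below $0.203$ for $\mathcal C$, whatever the size of the graph.

The ratio in [1] can benefit from the correlation between $\widehat\Delta=3\Delta_g/p^2$ and the unbiased wedge estimate $\widehat\Lambda$ from the same sample. This benefit can be kept at the cost of a second run. Let $\widehat{\mathcal C}_0$ be the output of an independent run, at any sampling rate, and put $\widetilde{\mathcal C}=\widehat{\mathcal C}^*-\widehat{\mathcal C}_0(\widehat\Lambda R-1)$. For $T\ge1$,

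$$\widetilde{\mathcal C}-\mathcal C=\mathcal C\Lambda R\left(\frac{\widehat\Delta}{\Delta}-\frac{\widehat\Lambda}{\Lambda}\right)-(\widehat{\mathcal C}_0-\mathcal C)(\widehat\Lambda R-1).$$

The two terms have mean zero and are uncorrelated. Thus $\widetilde{\mathcal C}$ is unbiased, and

$$RSE(\widetilde{\mathcal C})^2=\kappa\,var\left(\frac{\widehat\Delta}{\Delta}-\frac{\widehat\Lambda}{\Lambda}\right)+RSE(\widehat{\mathcal C}_0)^2\,var(\widehat\Lambda R).$$

The first term is $\kappa$ times the Delta-method expression for NES in [1]. The second is a product of two relative variances.

## IV. The estimator in bounded memory

Algorithm 1 stores real numbers, and for $N>2M$ it would have to add noise of negative variance. We remove both restrictions. Let $5\le k\le N$. If $r>M$, we store the graph in $O(\rho\log N)$ bits, so assume $r\le M$.

### A. Rounding the counters

After each edge, round each coordinate of $X$ by Lemma 1 of the Appendix, using a fresh grid from the tape. Only the integer index of the grid point is stored. Given the $\gamma_v$ and all earlier roundings, each error has law $\mathcal N(0,N^{-2})$. At the end, therefore, $Y=X-\sum_v\gamma_v$ equals $\Gamma z$ plus independent $\mathcal N(0,\nu I_k)$ noise, where $\nu=M/N^2<1/2$.

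For a fixed vector $u$ with $\|u\|^2\ge r+1$, define

$$Z(u)=Y-\Gamma u+\sqrt{\|u\|^2-r-\nu}\;W,\qquad R(u)=\frac{2(k-2)}{\|Z(u)\|^2}.$$

We need two facts.

**(a)** If $u=z|_S$ for some $S$, then $\|z-u\|^2+\|u\|^2=\|z\|^2$. So $Z(u)\sim\mathcal N(0,2\Lambda I_k)$, and $R(u)$ satisfies (2).

**(b)** For any $u$ as above, the noise supplied by $W$ has variance at least $1/2$. A noncentral $\chi^2$ variable stochastically dominates the central one. So, given everything except $W$, the second moment of $R(u)$ is at most $16\kappa\le48$.

If $r<0$, we output $\widehat R=R(0)$.

### B. The case $r\ge0$

By (a), it suffices to recover $r+1$ nonzero entries of $z$. They exist: the entries are at least $-1$, they sum to $-r$, and one is positive because $\Lambda\ge1$. However, sparse recovery can fail or return a wrong vector, and either event would introduce bias. We cancel both in expectation.

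Put $J=\lceil\log_2N\rceil$ and $K=8(r+1)+\lceil320\ln N\rceil$, and take a prime $Q\in[N^{10},2N^{10}]$. The tape defines independent sets $S_0,\dots,S_{J+1}$, each with an associated test.

- For $j\le J$, the set $S_j$ contains each node independently with probability $2^{-j}$. A vector *passes test $j$* if it has between $r+1$ and $K$ nonzero entries.
- The last set is $S_{J+1}=\{1,\dots,\tau\}$, with $\tau$ uniform in $\{1,\dots,N\}$. A vector *passes test $J+1$* if it has exactly $r+1$ nonzero entries, one of them at $\tau$.

Let $B_j$ be the indicator that $z|_{S_j}$ passes test $j$. Exactly one value of $\tau$ works, so $\mathbb E(B_{J+1})=1/N$. We also have

$$\Pr(B_0=\dots=B_J=0)\le2e^{-K/32}\le2N^{-10}. \tag{4}$$

Indeed, if $z$ has at most $K$ nonzero entries, then $B_0=1$. Otherwise, for some $j\le J$, the expected number of them in $S_j$ lies in $(K/4,K/2]$. By Chernoff bounds, the actual number lies in $[K/8,K]$ except with probability $e^{-K/32}+e^{-K/12}$.

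For each $j$ we maintain, modulo $Q$, the sums $\sum_{v\in S_j}z_vv^i$ for $0\le i<2K$. We also maintain a fingerprint, the inner product of $z|_{S_j}$ with an independent uniform vector in $\mathbb F_Q^N$. These quantities are affine in the degrees, so they can be updated edge by edge. Together they take $O(JK\log N)$ bits.

By the Vandermonde determinant, at most one integer vector with entries in $[-N,N]$ and at most $K$ nonzero entries has the given $2K$ sums. Call it $u_j$, and set

$$A_j=\begin{cases}0&\text{if $u_j$ does not exist or fails test $j$,}\\ 1&\text{if $u_j$ passes and its fingerprint matches,}\\ -1/(Q-1)&\text{if $u_j$ passes and its fingerprint does not match.}\end{cases}$$

Condition on the sets. If $B_j=1$, then $u_j=z|_{S_j}$ and $A_j=1$. If $B_j=0$, a passing $u_j$ differs from $z|_{S_j}$ modulo $Q$, so a false match has probability exactly $1/Q$. In both cases the conditional mean of $A_j$ is $B_j$. The $A_j$ are conditionally independent of each other and of the Gaussian sketch.

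Let $n_j=1$ for $j\le J$ and $n_{J+1}=N$. Omitting terms with $A_j=0$, we output

$$\widehat R=\sum_{j=0}^{J+1}\omega_jR(u_j),\qquad \omega_j=n_jA_j\prod_{i<j}(1-A_i).$$

Let $D=\prod_{j\le J}(1-B_j)$. By (a) and telescoping, the mean of $\widehat R$ given the sets is $(1-D+NB_{J+1}D)/\Lambda$. Averaging over $\tau$ gives $\mathbb E(\widehat R)=1/\Lambda$.

For the second moment, condition on the sets and fingerprints. Suppose that $D=0$ and there is no false match, and let $j^*$ be the first index with $B_j=1$. Then $\omega_{j^*}=1+O(J/Q)$, the earlier weights are $O(1/Q)$, and the later weights vanish. By (a), (b) and Minkowski's inequality, the conditional $L^2$ norm of $\widehat R$ is at most $\sqrt\kappa/\Lambda+O(J/Q)$.

The remaining event has probability $O(JN^{-10})$ by (4). On it we use $\sum_j|\omega_j|=O(N)$, which always holds, so the conditional second moment is $O(N^2)$. Since $\Lambda\le N^3$, we obtain

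$$\Lambda^2\,\mathbb E(\widehat R^2)\le\kappa+O(1/N). \tag{5}$$

### C. Overflow

It remains to bound the rounded counters, for either sign of $r$. Call the tape *bad* if a coordinate of some $\gamma_v$ exceeds $N^2$ in absolute value, or if one of the $kM$ grids has spacing above $2N$. This can be decided before reading the stream. By Lemma 1 and the Gaussian tail bound, it has probability $O(N^3e^{-N^4/4})$. On any other tape the counters are $O(N^4)$ and the spacings are at least $1/N$, so each index takes $O(\log N)$ bits.

On a bad tape, we read from an unused part of the tape a uniformly random sequence of $M$ node pairs. There are $L\le N^{N^2}$ such sequences. One bit records whether the stream agrees with this guess. If it does, the whole stream is known from the tape, and we output $L\widehat R$. Otherwise we output zero.

The mean is unchanged. By (b), the second moment increases by at most $L\cdot O(N^3e^{-N^4/4})\cdot O(N^2)=O(N^{-7})$, so (5) still holds. We have proved the following.

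**Theorem 2.** *Let $5\le k\le N$. In the model of Section II-A, there is a one-pass algorithm whose output satisfies, for every graph and order,*

$$\mathbb E(\widehat R)=\frac1\Lambda,\qquad RSE(\widehat R)^2\le\frac2{k-4}+O(1/N).$$

*It uses $O(k\log N)$ bits if $N<2M$, and $O(k\log N+(\rho+\log N)\log^2N)$ bits in general.*

*Consequently, if $\widehat\Delta$ is any independent unbiased estimator of $\Delta$, then $\widehat\Delta\widehat R$ is unbiased for $\mathcal C$. Its second moment is at most $\kappa+O(1/N)$ times that of $\widehat\Delta/\Lambda$.*

## V. Lower bounds on the memory

Let $H=\mathbb Z_{q_1}\times\dots\times\mathbb Z_{q_m}$ with all $q_i\ge2$, and let $\chi_\xi$, $\xi\in H$, be its characters. For $x,y\in H$, let $h(x,y)$ count the indices $i$ with $x_i=y_i$. For a real function $f$ on $H\times H$, define the seminorm

$$\|f\|_*=\sum_{\xi\in H}\bigl|\mathbb E_{x,y}\,f(x,y)\chi_\xi(x-y)\bigr|,$$

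where $x$ and $y$ are independent and uniform.

We build graphs on which $\mathcal C$ is proportional to $1/(a+h)$. Lemma 2 shows that this function has exponentially large seminorm. Lemma 3 shows that the output of an algorithm with little memory and small second moment does not.

### A. Random order

Assume $\rho\ge27$. Put $m=12\lfloor\rho/27\rfloor\ge2\rho/9$, $a=m/4$, and $q_i=4$ for all $i$. The graph $G_{x,y}$ has three disjoint parts.

- There are $m$ cells. Cell $i$ has two nodes $v_i,v_i'$ and four nodes indexed by $\mathbb Z_4$. One edge joins $v_i$ to node $x_i$ of the cell, and another joins $v_i'$ to node $y_i$.
- There are $a/3$ fixed disjoint triangles.
- There is a fixed matching with $M-9m/4\ge0$ edges.

The graph has $M$ edges and needs $2M+7m/4\le N$ identifiers. Its degrees are at most two, and $\mathcal C=a/(a+h)\ge1/5$. Lemma 2, with $b=m/4$, gives

$$\|\mathcal C\|_*^2\ge\frac{\pi m}{64}e^{m/32}\ge\frac12e^{m/32}. \tag{6}$$

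Generate the order by giving each of the $M$ edges in this description an independent uniform time in $[0,1]$, independently of $(x,y)$. Cut $[0,1]$ into $P=192$ equal segments. Let $\mathcal I$ be the set of cells whose two edges fall in the same segment. Each cell belongs to $\mathcal I$ independently with probability $1/P$, so

$$\mathbb E\,4^{|\mathcal I|}=(1+3/P)^m\le e^{m/64}.$$

Take an unbiased $t$-pass $s$-bit algorithm, and let $V$ be its largest second moment on these graphs. Fixing the tape and the times makes its output a function $f(x,y)$. Unbiasedness says that $\mathcal C$ is the average of these functions. By the triangle inequality, Lemma 3 and Cauchy–Schwarz,

$$\|\mathcal C\|_*^2\le\bigl(\mathbb E\|f\|_*\bigr)^2\le2^{Pts}\cdot\mathbb E\,4^{|\mathcal I|}\cdot V\le2^{192ts}e^{m/64}V.$$

Comparing with (6), and using $e^{m/64}\ge e^{\rho/288}\ge2^{\rho/200}$, we obtain the lower bound.

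**Theorem 3.** *Let $\rho\ge27$. Suppose that a $t$-pass $s$-bit algorithm reads a uniformly ordered stream and is unbiased on all graphs with $N$ identifiers, $M$ edges, maximum degree two and $\mathcal C\ge1/5$. Expectations are over both the tape and the order. Then on one of these graphs*

$$\mathbb E(\widehat{\mathcal C}^2)\ge2^{\rho/200-192ts-1}.$$

An algorithm that is unbiased in every order is unbiased in random order, so the bound applies to it as well.

For comparison with Theorem 2, take the triangle counter that tests one uniformly random triple and outputs $3\binom N3$ if it is a triangle, and zero otherwise. It uses three bits and has second moment $3\binom N3\Delta$. With $k=5$, the two theorems give the following.

**Corollary.** *In the model of Section II-A, $O((\rho+\log N)\log^2N)$ bits suffice for an unbiased one-pass estimator of $\mathcal C$ with variance $O(N^3)$. Every unbiased estimator with variance $N^{O(1)}$ and a constant number of passes needs $\Omega(\rho)-O(\log N)$ bits.*

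### B. Graphs without low-degree nodes

The preceding graphs contain isolated edges. We now show that the location of the threshold does not depend on them.

Fix an integer $w\ge1$. A *block* is a $3\times3$ array of groups of $w$ nodes. Its *row graph* joins all nodes in different groups of the same row, and its *column graph* does the same for columns. Each is $2w$-regular, with $9w^2$ edges and $3w^3$ triangles. They share no edge. Their union has no further triangle, because three distinct groups that pairwise share a row or column all lie in one row or one column.

Let $M=18w^2m$. Cell $i$ now consists of $q_i$ blocks. We place the row graph on block $x_i$ and the column graph on block $y_i$. Each coincidence $x_i=y_i$ creates $9w(2w)^2$ additional wedges. With $a=m(1-\frac1{2w})$, we get

$$\Delta=18w^3m,\qquad\Lambda=36w^3(a+h),\qquad\mathcal C=\frac{m}{2(a+h)}\ge\frac14. \tag{7}$$

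Given $\varepsilon>0$, let $m'=\min\{m,\lfloor2\varepsilon wm\rfloor\}$. Take $q_i=4w+1$ in $m'$ cells and $q_i=4w$ in the others. This needs $2M+9wm'\le(2+\varepsilon)M$ identifiers. In Lemma 2 we have $b=m'/(2w(4w+1))$, so

$$\|\mathcal C\|_*^2\ge\frac{\pi m}{16}e^{b^2/(2m)}\ge2^{cM}$$

for some $c=c(\varepsilon,w)>0$ and all large $m$.

Stream all row graphs first and all column graphs afterwards. Lemma 3 applies with $P=2$ and $\mathcal I=\emptyset$. Averaging over the tape as before proves the next theorem.

**Theorem 4.** *For every $\varepsilon>0$ and integer $w\ge1$ there is $c>0$ with the following property. Let $M$ be a sufficiently large multiple of $18w^2$, and let $N\ge(2+\varepsilon)M$. Suppose that a $t$-pass $s$-bit algorithm is unbiased, in every order, on all graphs with $\mathcal C\ge1/4$ whose nonzero degrees are $2w$ or $4w$. Then $\mathbb E(\widehat{\mathcal C}^2)\ge2^{cM-2ts}$ on some such stream.*

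These instances are easy to approximate. On them $\Delta$ is fixed and $\Lambda=\Theta(\sum_vd_v^2)$, so the sketch of [9] reaches any constant accuracy with $O(\log N)$ bits. The linear cost comes from exactness alone.

## VI. Discussions and Conclusions

With a random oracle and a worst-case memory bound, the bias can be removed with a few counters when $N<2M$. Beyond that point, the cost grows roughly by one bit per additional identifier, up to constant and logarithmic factors, until it reaches the size of the graph.

This also limits corrections of the kind proposed in [1]. A method that works unchanged for every identifier range, such as NES with a fixed-size reservoir, can be run with $N=3M$. If it uses $o(M)$ bits there, then by Theorem 3 every formula applied to its final state is biased on some graph or has exponential variance on some graph. Algorithm 1 avoids this by using the identifier set in step 3.

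Both assumptions of the model matter. First, the lower bounds fail if memory is bounded only in expectation. One can store the whole graph with probability $N^{-3}$ and rescale the answer, which gives variance at most $N^3$.

Second, the upper bound fails without the free tape. Take (7) with $w=1$ and all $q_i=2$, so that $N=M=18m$. The matrix $\mathcal C(x,y)$ has rank $2^m$ by Lemma 2. For an unbiased one-pass algorithm that must store any randomness it reuses,

$$\mathcal C(x,y)=\sum_\sigma\Pr(\sigma\mid x)\,\mathbb E(\widehat{\mathcal C}\mid\sigma,y),$$

where $\sigma$ is the state after the row graphs. The rank is then at most $2^s$, so $s\ge N/18$ whatever the variance. A short stored seed therefore cannot preserve exact unbiasedness.

Our results are analytical, and we report no experiments. The sketch in Algorithm 1 takes $O(k)$ operations per edge and $O(kN)$ at the end. We leave open whether this time can be reduced, and whether the logarithmic gap in the Corollary can be closed.

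## Appendix

**Lemma 1** (after [12], [13]). *There is a random grid, with a rounding rule, such that the rounding error of every fixed real number has law $\mathcal N(0,N^{-2})$. The spacing is always at least $1/N$, and it exceeds $2N$ with probability at most $2e^{-N^4/4}$.*

*Proof.* For $0<\alpha<1$, let

$$I_\alpha=\left[-\sqrt{-2\ln(1-\alpha)},\ \sqrt{-2\ln\alpha}\right).$$

Its length $\ell_\alpha$ is at least $\sqrt{2\ln2}>1$. For each real $x$, the set $\{\alpha:x\in I_\alpha\}$ has measure $e^{-x^2/2}$. Hence $\ell_\alpha/\sqrt{2\pi}$ is a probability density. If $\alpha$ has this density, a uniform point of $I_\alpha$ is standard Gaussian.

Draw such an $\alpha$ and an independent uniform $U\in[0,1)$. Round $x$ to the unique point of the grid $\ell_\alpha(\mathbb Z+U)/N$ in $x+I_\alpha/N$. Given $\alpha$, the error is uniform on $I_\alpha/N$, so it has the required law.

If $\ell_\alpha>2N^2$, then $\min(\alpha,1-\alpha)<e^{-N^4/2}$. Since $\int_0^1\ell_\alpha^2\,d\alpha\le8$, Cauchy–Schwarz bounds the probability of this event by $(16e^{-N^4/2}/(2\pi))^{1/2}\le2e^{-N^4/4}$. ∎

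**Lemma 2.** *Let $a>0$ and $F(x,y)=1/(a+h(x,y))$. The matrix $F$ has full rank. If $b=\sum_i(1-2/q_i)-a\ge0$, then*

$$\|F\|_*^2\ge\frac{\pi}{4m}e^{b^2/(2m)}.$$

*Proof.* Write

$$F(x,y)=\int_0^\infty e^{-a\lambda}\prod_{i=1}^m\bigl(1-(1-e^{-\lambda})\mathbf 1[x_i=y_i]\bigr)\,d\lambda.$$

As a function of $x_i-y_i$, factor $i$ has Fourier coefficient $1-(1-e^{-\lambda})/q_i>0$ at $\xi_i=0$. At each of the other $q_i-1$ frequencies, its coefficient is $-(1-e^{-\lambda})/q_i<0$. So the sign of the integrand's coefficient at $\xi$ does not depend on $\lambda$. In particular no coefficient of $F$ vanishes, and since $F$ depends only on $x-y$, it has full rank.

For the same reason, we may sum absolute values under the integral. With $\theta_i=1-2/q_i\in[0,1]$, this gives

$$\|F\|_*=\int_0^\infty e^{-a\lambda}\prod_{i=1}^m\bigl(1+\theta_i(1-e^{-\lambda})\bigr)\,d\lambda.$$

We have $\ln(1+u)\ge u-u^2/2$ for $u\ge0$, and $\lambda-\lambda^2/2\le1-e^{-\lambda}\le\lambda$. So factor $i$ is at least $e^{\theta_i\lambda-\lambda^2}$. Therefore

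$$\|F\|_*\ge\int_{b/(2m)}^\infty e^{b\lambda-m\lambda^2}\,d\lambda=\frac12\sqrt{\frac\pi m}\;e^{b^2/(4m)}.\qquad∎$$

**Lemma 3.** *Consider streams indexed by $(x,y)\in H\times H$ and cut at fixed positions into $P$ segments. Suppose that each of the $2m$ variables is assigned to one segment, and that the content of a segment depends only on its own variables. Let $\mathcal I$ be the set of $i$ for which $x_i$ and $y_i$ are assigned to the same segment. Then the output $f$ of a deterministic $t$-pass $s$-bit algorithm satisfies*

$$\|f\|_*^2\le2^{Pts}\Bigl(\prod_{i\in\mathcal I}q_i\Bigr)\,\mathbb E_{x,y}f(x,y)^2.$$

*Proof.* Record the state at the end of every segment in every pass. The records partition $H\times H$ into at most $2^{Pts}$ classes. On each class $\mathcal B$ the output is a constant $f_{\mathcal B}$. An input has a given record exactly when each segment makes the recorded transitions. Hence $\mathcal B=\mathcal B_1\times\dots\times\mathcal B_P$, where $\mathcal B_j$ constrains only the variables of segment $j$.

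By independence,

$$\bigl|\mathbb E\,\mathbf 1_{\mathcal B}(x,y)\chi_\xi(x-y)\bigr|=\prod_{j=1}^P\phi_j(\xi),$$

where $\phi_j(\xi)$ is the absolute value of a Fourier coefficient of $\mathbf 1_{\mathcal B_j}$. It depends only on those $\xi_i$ for which segment $j$ holds $x_i$ or $y_i$. Distinct values of these coordinates give distinct characters. By Bessel's inequality, the sum of $\phi_j^2$ over these coordinates is at most $\Pr(\mathcal B_j)$.

For each $i\in\mathcal I$, add to the product the constant function $1$ of $\xi_i$, whose $\ell_2$ norm is $\sqrt{q_i}$. Every coordinate $\xi_i$ now occurs in exactly two factors. Sum over one coordinate at a time, applying Cauchy–Schwarz to those two factors. This bounds the total by the product of the $\ell_2$ norms, a case of Finner's inequality [18]. Thus

$$\|\mathbf 1_{\mathcal B}\|_*\le\Bigl(\Pr(\mathcal B)\prod_{i\in\mathcal I}q_i\Bigr)^{1/2}.$$

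Finally, $\|f\|_*\le\sum_{\mathcal B}|f_{\mathcal B}|\,\|\mathbf 1_{\mathcal B}\|_*$, and Cauchy–Schwarz gives

$$\sum_{\mathcal B}|f_{\mathcal B}|\Pr(\mathcal B)^{1/2}\le\bigl(2^{Pts}\,\mathbb E_{x,y}f^2\bigr)^{1/2}.$$

Combining the last three inequalities proves the lemma. ∎
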